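# Data-Independent Test Weights for Polyhedral Stochastic Dominance with Independent Nonnegative Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a fixed finite set of nonnegative weights can replace a polyhedral second-order dominance constraint between two nonnegative loss vectors, each having $m$ independent components. The quality of the set is measured by its *price*, the worst-case factor by which the benchmark must be inflated to obtain dominance at the remaining weights. We show that the price at any given weight is determined, within a factor of 6.9, by an explicit linear program. The vertices of the weight polyhedron have price below 2.46 if it is defined by rankings, and below 11 if it is defined by ratio bounds along a forest. Every polyhedron of nonnegative weights has a finite test set of price at most $1+\varepsilon$. For the partial sum order, the smallest such set has $m^{\Theta(1/\varepsilon^2)}$ elements when $\varepsilon$ is small and $m\ge\varepsilon^{-16}$. Without independence, no finite test set for this order has price below $m$.

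**Key Words:** Stochastic Dominance, Increasing Convex Order, Linear Programming, Independent Risks, Partial Sum Order

## 1 Introduction

Stochastic dominance compares random outcomes without fixing a utility function. For integrable losses $\xi$ and $\eta$ we write $\xi\preceq\eta$ if

$$\mathbb E(\xi-s)_+\le \mathbb E(\eta-s)_+\qquad\text{for all } s\in\mathbb R, \tag{1}$$

that is, if $-\xi$ dominates $-\eta$ in the second order. Dentcheva and Ruszczyński (2003, 2009) introduced such relations as constraints in optimization. Homem-de-Mello and Mehrotra (2009) proposed comparing random vectors $X,Y$ in $\mathbb R^m$ by requiring

$$v^TX\preceq v^TY \tag{2}$$

for all $v$ in a polyhedron $\mathcal P$. We call a weight $v$ *valid* if (2) holds. Valid weights form a closed set that is invariant under positive scaling, so we take $\mathcal P$ to be a polyhedral cone. Its *vertices* are the generators of its extreme rays, one per ray. Throughout, $\{0\}\ne\mathcal P\subseteq\mathbb R^m_+$.

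For finite distributions, Homem-de-Mello and Mehrotra (2009) reduce (2) to finitely many weights. These weights depend on the benchmark $Y$, can be exponentially many, and are generated by solving nonconvex problems. Noyan and Rudolf (2013) and Küçükyavuz and Noyan (2016) developed this approach further. There is one case in which no search is needed. If $\mathcal P=\mathbb R^m_+$ and both vectors have independent components, then the unit vectors suffice (Corollary 2 of Homem-de-Mello and Mehrotra 2009, based on Huang et al. 1978). Müller and Scarsini (2001) obtain a related result for vectors sharing a conditionally increasing copula.

In this paper we ask what independence is worth for the other polyhedra. An example is the cone

$$\mathcal S_m=\{v: v_1\ge v_2\ge\dots\ge v_m\ge0\},$$

which Homem-de-Mello and Mehrotra associate with the partial sum order of Chang et al. (1991). If every partial sum of independent losses is acceptable, how bad can a discounted sum be? One cannot argue component by component, because dominance between independent sums does not pass to the summands (Aubrun and Nechita 2009, Pomatto et al. 2020). Recent work on passing from *all* linear weights to the multivariate convex order (van Handel 2025, Guéant 2026) does not address this question either. We use the following measure.

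**Definition 1** *A pair $(X,Y)$ is* admissible *if each of $X$ and $Y$ has independent, nonnegative, integrable components. Let $V\subset\mathbb R^m_+\setminus\{0\}$ be finite and let $w\in\mathbb R^m_+\setminus\{0\}$. The* price *$\kappa(V,w)$ is the least $\kappa\ge1$ such that*

$$w^TX\preceq\kappa\, w^TY$$

*for every admissible pair for which all $v\in V$ are valid, and is $\infty$ if there is no such $\kappa$. If $V\subset\mathcal P$, we call $V$ a* test set *for $\mathcal P$ and put $\kappa(V,\mathcal P):=\sup_{w\in\mathcal P\setminus\{0\}}\kappa(V,w)$.*

The price has a direct meaning for the uncertain packing problem

$$\max\ d^Tx\quad\text{s.t.}\quad v^TAx\preceq v^Tc\ \text{ for all } v\in\mathcal P,\qquad x\in\mathcal X. \tag{ULP}$$

Here $A\ge0$ has independent rows, $c\ge0$ has independent components, both are integrable, and $\mathcal X\subseteq\mathbb R^n_+$ is a convex set containing $0$. Let $z$ be the optimal value, and let $z_V$ be the optimal value when $\mathcal P$ is replaced by a test set $V$.

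**Proposition 1** *Suppose that $\kappa=\kappa(V,\mathcal P)$ is finite. If $x$ is feasible for the relaxed problem, then $x/\kappa$ is feasible for* (ULP)*. Hence $z\le z_V\le\kappa z$, and no smaller factor works for all instances.*

**Proof:** The pair $(Ax,c)$ is admissible, which gives the first claim. If $1\le\kappa'<\kappa$, choose an admissible pair, valid on $V$, for which $w^TX\preceq\kappa'w^TY$ fails at some $w\in\mathcal P$. Take $n=1$, $A=X$, $c=Y$, $d=1$ and $\mathcal X=[0,1]$. Then $z_V=1$ and $z<1/\kappa'$. $\square$

Our main result determines $\kappa(V,w)$ within a factor of 6.9, for all $V$, $w$ and $m$, by a linear program that involves no distributions. We use it to study the vertices of common weight sets, and to find the order of the exponent in the number of weights that $\mathcal S_m$ requires. We count weights, that is, univariate dominance constraints, and do not address the cost of handling each one.

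Section 2 presents the linear program, its counterpart for dependent components, and two examples. Section 3 treats weight sets given by rankings and ratio bounds. Section 4 concerns test sets with price close to one, and Section 5 lists some open questions.

## 2 A Linear Program for the Price of a Test Set

For $0<\alpha<1$ let $R_\alpha(\xi):=\min_s\{s+\mathbb E(\xi-s)_+/\alpha\}$ be the conditional value-at-risk. We rely on the following standard facts (Müller and Stoyan 2002, Rockafellar and Uryasev 2002, Nemirovski and Shapiro 2006).

**Proposition 2**

1. *We have $\xi\preceq\eta$ if and only if $R_\alpha(\xi)\le R_\alpha(\eta)$ for all $\alpha$. The order $\preceq$ is preserved under independent sums.*
2. *$R_\alpha$ is monotone, subadditive and positively homogeneous, and $R_\alpha(\xi)\ge\mathbb E\xi$. The minimum defining it is attained at any $(1-\alpha)$-quantile of $\xi$.*
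3. *If $\xi\ge0$ and $\theta>0$, then $R_\alpha(\xi)\le\mathbb E\xi/\alpha$ and $R_\alpha(\xi)\le\theta^{-1}\log(\mathbb Ee^{\theta\xi}/\alpha)$.*

In particular, for $X\ge0$ the function $u\mapsto R_\alpha(u^TX)$ is convex, nondecreasing and positively homogeneous.

Let $V=\{v^1,\dots,v^N\}$. Let $I$ be the support of $w$, and let $J$ be the set of indices $j$ such that $v^j$ is supported in $I$. For $j\in J$ let $\lambda_j$ be the largest number with $\lambda_jv^j\le w$, and put

$$a_{ij}:=\lambda_jv^j_i/w_i,\qquad i\in I.$$

Each column $a^j=(a_{ij})_{i\in I}$ has entries in $[0,1]$, at least one of which equals 1. Consider

$$\begin{aligned}\rho(V,w):=\max\ \ &\rho\\ \text{s.t.}\ \ &\sum_j a_{ij}\mu_j\le1,\quad \sum_j z_{ij}\le1,\quad \sum_j a_{ij}z_{ij}\ge\rho, && i\in I,\\ &0\le z_{ij}\le\mu_j, && i\in I,\ j\in J.\end{aligned} \tag{PriceLP}$$

The variables $\mu_j$ pack the scaled test weights under $w$. Each criterion then selects at most one unit of the packed tests, and must collect from them a fraction $\rho$ of its own weight.

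**Theorem 1** *For all $V$ and $w$ as in Definition 1,*

$$\frac1{\rho(V,w)}\le\kappa(V,w)\le\frac{6.9}{\rho(V,w)},$$

*where $1/0=\infty$. The lower bound holds even if only finitely supported pairs are allowed.*

In the proofs of this section we discard the coordinates outside $I$ and rescale the others, so that $w=\mathbf 1$ and the test weights are the columns $a^j$, $j\in J$. For upper bounds this only discards hypotheses. Our lower bounds use bounded vectors $X$, and we extend them by setting $X_i=0$ and $Y_i$ equal to a large constant for $i\notin I$. This makes every $v^j$ with $j\notin J$ valid.

### 2.1 The Upper Bound

The first lemma combines valid weights whose supports may overlap. Maxima of vectors are taken componentwise.

**Lemma 1** *Let $(X,Y)$ be admissible, let $u^1,\dots,u^n\ge0$ be valid, and let $Y^1,\dots,Y^n$ be independent copies of $Y$. Then*

$$\Big(\max_k u^k\Big)^TX\ \preceq\ \sum_k (u^k)^TY^k\ \preceq\ \Big(\sum_k u^k\Big)^TY.$$

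**Proof:** Let $X^k$ be independent copies of $X$, and let $k(i)$ maximize $u_i^k$. The vector $(X_i^{k(i)})_i$ has the law of $X$, and

$$\sum_i u_i^{k(i)}X_i^{k(i)}\le\sum_k(u^k)^TX^k\preceq\sum_k(u^k)^TY^k.$$

For the second relation, subadditivity of $R_\alpha$ gives $\sum_ku_i^kY_i^k\preceq(\sum_ku_i^k)Y_i$ for each $i$. By independence these relations can be summed over $i$. $\square$

A solution of (PriceLP) is fractional. If we round it at random, the inequality $\sum_k u^k\le w$ holds only on average, so the second relation in Lemma 1 is not enough. We replace it by a bound that is affine in the multiplicities.

**Lemma 2** *Let $Y_i$, $i\in I$, be independent, nonnegative and integrable, and fix $\alpha\in(0,1)$. There are nonnegative numbers $\phi_0$ and $\phi_i$, $i\in I$, with*

$$\phi_0+\sum_{i\in I}\phi_i\le\tfrac{13}3\,R_\alpha\Big(\sum_iY_i\Big),$$

*that have the following property. If $Z_1,\dots,Z_n$ are independent, $Z_k$ has the law of $Y_{i(k)}$, and $b_k\in[0,1]$, then*

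$$R_\alpha\Big(\sum_kb_kZ_k\Big)\le\phi_0+\sum_kb_k\phi_{i(k)}. \tag{3}$$

The proof is in the Appendix. It is a truncation argument in the spirit of Hitczenko and Montgomery-Smith (2001), and uses the stopping argument of Hoffmann-Jørgensen (1974).

**Proof of the upper bound in Theorem 1:** Let $(\rho,\mu,z)$ solve (PriceLP), with $\rho>0$. Fix $\alpha$ and an admissible pair for which all columns are valid. For a vector $n$ of nonnegative integers put $\bar a(n):=\max\{a^j:n_j\ge1\}$, with $\bar a(0)=0$. Apply the first relation of Lemma 1 to $n_j$ copies of each $a^j$, and then apply Lemma 2. This gives

$$R_\alpha\big(\bar a(n)^TX\big)\le\phi_0+\sum_i\phi_i\sum_ja_{ij}n_j. \tag{4}$$

We average this inequality over independent Poisson variables $n_j$ with means $\mu_j$. The average of the right side is at most $\frac{13}3R_\alpha(\mathbf 1^TY)$.

For the left side we use an estimate familiar from correlation gap bounds (see Agrawal et al. 2012). Since $1-e^{-x}\ge(1-e^{-1})\min\{x,1\}$,

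$$\mathbb E\,\bar a_i(n)=\int_0^1\Big(1-\exp\Big(-\sum_{j:\,a_{ij}>s}\mu_j\Big)\Big)ds\ \ge\ (1-e^{-1})\int_0^1\sum_{j:\,a_{ij}>s}z_{ij}\,ds\ \ge\ (1-e^{-1})\rho.$$

By Jensen's inequality and monotonicity, the average of the left side of (4) is at least $(1-e^{-1})\rho\,R_\alpha(\mathbf 1^TX)$. As $\alpha$ was arbitrary and $\frac{13}{3}(1-e^{-1})^{-1}<6.9$, the bound follows. $\square$

### 2.2 Duality and the Lower Bound

After eliminating the multipliers of the constraints $z_{ij}\le\mu_j$, the dual of (PriceLP) reads

$$\begin{aligned}\min\ \ &\sum_i(y_i+t_i)\\ \text{s.t.}\ \ &\sum_i(p_ia_{ij}-t_i)_+\le\sum_ia_{ij}y_i,\quad j\in J,\\ &\sum_ip_i=1,\qquad p,t,y\ge0.\end{aligned} \tag{5}$$

We turn a solution of (5) into a pair of loss vectors.

**Proof of the lower bound in Theorem 1:** Fix $\rho'>\rho(V,w)$ and $\theta>0$. By slightly increasing $y$ and $t$ in an optimal solution of (5), we may assume that $y,t>0$, that the constraints indexed by $J$ are strict, and that $\sum_i(y_i+t_i)<\rho'$. Let $L:=1+\sum_ip_i/t_i$. Choose $M>1+\theta$ so large that

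$$\sum_i(p_ia_{ij}-t_i)_+<\sum_iy_i(a_{ij}-L/M),\qquad j\in J. \tag{6}$$

For small $\delta>0$ define independent variables

$$X_i=\begin{cases}p_i/t_i&\text{with probability }t_i\delta^3,\\0&\text{otherwise,}\end{cases}\qquad Y_i=\begin{cases}M&\text{with probability }y_i\delta^3/M,\\1+\theta&\text{with probability }\delta^2,\\0&\text{otherwise.}\end{cases}$$

We check (1) for $\xi=(a^j)^TX$ and $\eta=(a^j)^TY$, using the inequality $(\sum_ix_i-s)_+\ge\sum_i(x_i-s)_+$ for $x_i,s\ge0$.

For $s\ge L$ the left side of (1) vanishes. For $1\le s\le L$ we have

$$\mathbb E(\xi-s)_+\le\mathbb E(\xi-1)_+\le\delta^3\sum_i(p_ia_{ij}-t_i)_++O(\delta^6),$$

$$\mathbb E(\eta-s)_+\ge\mathbb E(\eta-L)_+\ge\delta^3\sum_iy_i(a_{ij}-L/M),$$

and (6) applies. For $0\le s\le1$ the left side of (1) is at most $\mathbb E\xi\le\delta^3$. The right side is at least $\theta\delta^2$, because some $a_{ij}$ equals 1. The case $s<0$ follows from the case $s=0$. Thus all columns are valid when $\delta$ is small.

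Suppose that $\kappa=\kappa(V,w)$ is finite. Applying (1) to $\mathbf 1^TX/\kappa\preceq\mathbf 1^TY$ at $s=1+\theta$ gives

$$\delta^3\Big(\frac1\kappa-(1+\theta)\sum_it_i\Big)\le\delta^3\sum_iy_i+O(\delta^4),$$

since the probability that two components of $Y$ are nonzero is $O(\delta^4)$. Letting $\delta\to0$ yields $1/\kappa\le(1+\theta)\rho'$. Finally let $\theta\to0$ and $\rho'\to\rho(V,w)$. $\square$

### 2.3 Dependent Components

Let $\bar\kappa(V,w)$ be defined like $\kappa(V,w)$, but with no independence assumption. This price is exactly a fractional covering number.

**Proposition 3** *We have*

$$\bar\kappa(V,w)=\min\Big\{\sum_j\mu_j:\ \sum_ja_{ij}\mu_j\ge1\ (i\in I),\ \mu\ge0\Big\}.$$

*The value is the same if $Y$, but not $X$, is required to have independent components. Moreover, $\sup_{w\in\mathcal S_m\setminus\{0\}}\bar\kappa(V,w)\ge m$ for every finite $V$.*

**Proof:** If $\mu$ is feasible, then

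$$R_\alpha(\mathbf 1^TX)\le\sum_j\mu_jR_\alpha\big((a^j)^TX\big)\le\sum_j\mu_jR_\alpha\big((a^j)^TY\big)\le\Big(\sum_j\mu_j\Big)R_\alpha(\mathbf 1^TY).$$

Conversely, let $x\ge0$ satisfy $(a^j)^Tx\le1$ for all $j$. Let $X=x$ with probability $\delta$ and $X=0$ otherwise, and let the $Y_i$ be independent Bernoulli variables with mean $\delta$. Every column is valid, since it has an entry equal to 1. If $\mathbf 1^TX\preceq\kappa\mathbf 1^TY$, then (1) at $s=\kappa$ gives $\delta(\mathbf 1^Tx-\kappa)_+=O(\delta^2)$. Hence $\bar\kappa\ge\mathbf 1^Tx$, and linear programming duality gives the formula.

For the last claim take $w_i=q^{-i}$ and let $q\to\infty$. Each column tends to a unit vector, and the covering number is at least $m/\max_j\sum_ia_{ij}$. $\square$

By Carathéodory's theorem, $\bar\kappa(V,w)\le m$ whenever $w$ lies in the cone generated by $V$. So the vertices of $\mathcal P$ always have price at most $m$. Without independence, adding finitely many fixed weights does not improve this bound for $\mathcal S_m$.

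### 2.4 Examples

*Two partial sums.* Let $V=\{(1,0),(1,1)\}$ and $w=(2,1)$, so that the columns are $(1,0)$ and $(\frac12,1)$. Proposition 3 gives $\kappa\le3/2$. Let $X_1,X_2$ be Bernoulli with mean $p$, let $Y_1$ be Bernoulli with mean $2p$, and let $Y_2/2$ be Bernoulli with mean $p^2$, all independent. Both tests hold, even in the first order. However, $w^TX=3$ with probability $p^2$, while $w^TY>2$ with probability $2p^3$. Using (1) at $s=2\kappa$ and letting $p\to0$ shows that $\kappa(V,w)=3/2$.

In (PriceLP), the choice $\mu=(\frac35,\frac45)$, $z_{11}=\frac35$, $z_{12}=\frac25$, $z_{21}=0$, $z_{22}=\frac45$ gives $1/\rho\le5/4$. Thus the constant 6.9 cannot be replaced by 1.

*Upper bounds on normalized weights.* Let $m\ge2$ and let $\mathcal P$ be generated by $\{v\ge0:\sum_iv_i=1,\ v_i\le\frac12\}$. Its vertices are the vectors $e_i+e_k$, $i\ne k$. For $w=(m-1,1,\dots,1)\in\mathcal P$, every column has $a_{1j}\le1/(m-1)$, and so $\rho\le1/(m-1)$. The vertices therefore have price at least $m-1$, and here independence is of almost no help.

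## 3 Vertex Test Sets for Rankings and Ratio Bounds

Weights are often elicited through pairwise comparisons. This leads to cones of the form

$$\mathcal P=\{v\ge0:\ v_i\le r_{ik}v_k\ \text{ for } (i,k)\in E\},\qquad 0<r_{ik}<\infty. \tag{7}$$

We speak of a *ranking cone* if all $r_{ik}$ equal 1. We speak of a *forest cone* if the undirected graph underlying $E$ is a forest, opposite arcs being counted as one edge. Forest cones describe, for instance, discount rates that lie in given intervals, or bounds on exchange rates against one reference criterion. The cone $\mathcal S_m$ belongs to both classes.

**Theorem 2** *Let $\mathcal P$ have the form* (7)*, and let $V$ be its set of vertices.*

1. *If $\mathcal P$ is a ranking cone, then $\kappa(V,\mathcal P)<2.46$.*
2. *If $\mathcal P$ is a forest cone, then $\rho(V,w)\ge1-1/e$ for all nonzero $w\in\mathcal P$. Hence $\kappa(V,\mathcal P)<11$.*
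3. *If $\mathcal P=\mathcal S_m$, then $\inf_w\rho(V,w)\to1-1/e$ as $m\to\infty$, the infimum being over nonzero $w\in\mathcal S_m$. Hence $\liminf_m\kappa(V,\mathcal S_m)\ge e/(e-1)$.*

**Proof:** *Part 1.* Fix a nonzero $w\in\mathcal P$ and an admissible pair that is valid on $V$. For $s>0$, split $\{i:w_i\ge s\}$ into the connected components of the graph induced by $E$. The indicator of each component lies in $\mathcal P$ and is determined up to scale by its binding constraints, so it is a vertex. By Lemma 1, the indicator $\mathbf 1_{\{w\ge s\}}$ is valid.

We now use a randomly shifted geometric grid, as in Goemans and Kleinberg (1998). For $q>1$ and $\sigma\in[0,1)$ let $s_k=q^{k+\sigma}$, $k\in\mathbb Z$. Let $w^\sigma$ be obtained by rounding the positive entries of $w$ down to this grid. Put $u^k=s_k\mathbf 1_{\{w\ge s_k\}}$. Over a sufficiently large finite range of $k$ we have $\max_ku^k=w^\sigma$ and $\sum_ku^k\le\frac q{q-1}w$. Lemma 1 gives

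$$R_\alpha\big((w^\sigma)^TX\big)\le\frac q{q-1}R_\alpha(w^TY).$$

The average of $w^\sigma$ over $\sigma$ is $w\int_0^1q^{-x}dx=\frac{q-1}{q\log q}\,w$. By convexity, $\kappa(V,w)\le q^2\log q/(q-1)^2$. At $q=7/2$ this is less than 2.456.

*Part 2.* The face of $\mathcal P$ on which the coordinates outside $I$ vanish is again a forest cone. We may therefore assume $w=\mathbf 1$, so that $d_{ik}:=\log r_{ik}\ge0$. Put $d_{ik}=\infty$ if $(i,k)\notin E$. With $v_i=e^{-f_i}$, the constraints become $f_k\le f_i+d_{ik}$.

We define a graph on $I\times[0,\infty)$. Consider an edge $\{i,k\}$ of the forest, named so that $b:=d_{ik}$ is finite, and let $b':=d_{ki}$.

- If $b'=\infty$ or $b=b'=0$, join $(i,x)$ to $(k,x+b)$ for every $x\ge0$.
- Otherwise, join $(i,x)$ to $(k,x+b)$ when $x\bmod(b+b')<b'$, and to $(k,x-b')$ for all other $x\ge0$.

The second rule is a bijection of $[0,\infty)$, because it exchanges two subintervals in each period of length $b+b'$. So each edge of the forest yields a matching. The only unmatched points are the $(k,x)$ with $x<b$, in the case $b'=\infty$.

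A path in this graph projects to a walk in the forest that never backtracks, hence to a path. Consequently a connected component $C$ has at most one point over each $i$, and its points over adjacent nodes are joined. Define $u^C_i=e^{-x}$ if $(i,x)\in C$, and $u_i^C=0$ if $C$ has no point over $i$.

We claim that $u^C$ spans an extreme ray of $\mathcal P$. If both ends of an edge lie in its support, then $f_k-f_i$ equals $b$ or $-b'$. The constraints of that edge then hold, and one of them is binding. If exactly one end lies in the support, the point over it is unmatched. That end is then $k$, the only constraint is $v_i\le r_{ik}v_k$, and it holds because $u^C_i=0$. Thus $u^C\in\mathcal P$. Its support is connected, so its binding constraints determine it up to scale. This proves the claim.

Let $G_j$ be the set of $x\ge0$ such that $e^{-x}a^j=u^C$ for some $C$. It is a Borel set, being defined by finitely many matching conditions. Every point $(i,x)$ lies in exactly one component. Hence, for each $i$, the translates $G_j-\log a_{ij}$, taken over all $j$ with $a_{ij}>0$, partition $[0,\infty)$. Set

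$$\mu_j=\int_{G_j}e^{-x}dx,\qquad z_{ij}=\int_{G_j}e^{-x}\,\mathbf 1\{a_{ij}e^{-x}\ge e^{-1}\}\,dx.$$

Clearly $0\le z_{ij}\le\mu_j$, and the partition property gives

$$\sum_ja_{ij}\mu_j=\int_0^\infty e^{-x}dx=1,\qquad\sum_jz_{ij}\le\int_0^1dx=1,\qquad\sum_ja_{ij}z_{ij}=\int_0^1e^{-x}dx=1-\frac1e.$$

Thus $\rho\ge1-1/e$, and Theorem 1 gives $\kappa\le6.9e/(e-1)<11$.

*Part 3.* Every feasible solution of (PriceLP) satisfies

$$\rho\le s+\sum_j\mu_j(a_{ij}-s)_+\qquad\text{for all } i\in I,\ s\ge0. \tag{8}$$

Take $w_i=q^{-i}$ with $q>1$. Then $a_{ij}=q^{i-j}$ for $i\le j$, and $a_{ij}=0$ otherwise. The loads $\ell_i=\sum_ja_{ij}\mu_j\le1$ satisfy $\mu_i=\ell_i-\ell_{i+1}/q$, with $\ell_{m+1}=0$. Hence $\sum_j\mu_j\le1+m(1-1/q)$. Averaging (8) over $i$, with $s=e^{-1}$, gives

$$\rho\le e^{-1}+\Big(\frac1m+1-\frac1q\Big)\sum_{l\ge0}(q^{-l}-e^{-1})_+.$$

As $m\to\infty$ and then $q\downarrow1$, the right side tends to $e^{-1}+\int_0^1(e^{-x}-e^{-1})\,dx=1-1/e$. Part 2 and Theorem 1 complete the proof. $\square$

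By Proposition 1, problem (ULP) with $\mathcal P=\mathcal S_m$ can therefore be approximated without generating any weights. One solves it with the $m$ partial sum constraints and divides the solution by 2.46. The result is feasible and attains more than 40% of a positive optimal value, however large $m$ is.

## 4 Test Sets with Price Close to One

We now allow test weights that are not vertices. We will twice use the inequality

$$\frac{1+\varepsilon/3}{1-\varepsilon/4}\le1+\varepsilon,\qquad 0<\varepsilon\le1. \tag{9}$$

### 4.1 General Polyhedra

Ratios between the coordinates of a weight may be unbounded on $\mathcal P$, so in general no finite set of rays approximates all weights multiplicatively. Lemma 1 lets us treat widely separated scales one at a time.

**Theorem 3** *Let $\mathcal P\subseteq\mathbb R^m_+$ have $N$ vertices, and let $0<\varepsilon\le1$. There is a test set $V$ with $\kappa(V,\mathcal P)\le1+\varepsilon$ and*

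$$|V|\le(Nm^2H)^m,\qquad H:=1+\frac{2\log(4m/\varepsilon)}{\log(1+\varepsilon/3)}.$$

**Proof:** Let $q=1+\varepsilon/3$. Write a nonzero $w\in\mathcal P$ as a positive combination of at most $m$ vertices, and round the coefficients down to integer powers of $q$. This gives $w'=\sum_{j\in B}\gamma_jv^j$ with $w/q\le w'\le w$.

Call $j\in B$ *significant* for $i$ if $\gamma_jv_i^j\ge\frac\varepsilon{4m}w_i'>0$. Join two indices if they are significant for a common $i$. For each connected component $C$ let $u^C=\sum_{j\in C}\gamma_jv^j$. The indices significant for $i$ lie in one component, and the others contribute at most $\varepsilon w_i'/4$ in total. Therefore

$$\sum_Cu^C=w',\qquad\max_Cu^C\ge(1-\varepsilon/4)w'.$$

If $V$ contains a positive multiple of every $u^C$ that can arise, then Lemma 1 and (9) give $\kappa(V,w)\le1+\varepsilon$.

It remains to count these rays. Order $C$ so that each index $j$ after the first is joined to an earlier index $j'$, through some coordinate $i$. Then $\gamma_j/\gamma_{j'}$ is a power of $q$ within a factor $4m/\varepsilon$ of $v_i^{j'}/v_i^j$, and there are at most $H$ such powers. Each new index thus allows at most $Nm^2H$ choices. The number of rays is at most $\sum_{k=1}^mN(Nm^2H)^{k-1}\le(Nm^2H)^m$. $\square$

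### 4.2 The Partial Sum Order

For $\mathcal S_m$ and fixed $\varepsilon$, polynomially many weights suffice. The lower bound in Theorem 1 loses no constant factor, which allows us to show that the degree of the polynomial has the right order.

**Theorem 4** *Let $T(m,\varepsilon)$ be the least size of a test set $V\subset\mathcal S_m$ with $\kappa(V,\mathcal S_m)\le1+\varepsilon$.*

1. *If $0<\varepsilon\le1$, then $T(m,\varepsilon)\le(m+1)^{\lceil16/\varepsilon^2\rceil}$.*
2. *If $0<\varepsilon\le2^{-8}$ and $m\ge\varepsilon^{-16}$, then $T(m,\varepsilon)\ge m^{2^{-16}/\varepsilon^2}$.*

**Proof:** *Part 1.* We use the shifting technique of Hochbaum and Maass (1985) on a logarithmic scale. Let $q=1+\varepsilon/3$ and $n=\lceil16/\varepsilon^2\rceil$. Let $V$ consist of the nonzero nonincreasing vectors with entries in $\{q^l-1:l=0,\dots,n\}$. Then $|V|\le(m+1)^n$.

Given a nonzero $w\in\mathcal S_m$, round its positive entries down to integer powers of $q$, obtaining $w'$. For $\sigma\in\{0,\dots,n-1\}$ and $k\in\mathbb Z$, let $s_k=q^{kn+\sigma}$ and

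$$u_i^k=\min\{w_i',s_{k+1}\}-\min\{w_i',s_k\}.$$

Each nonzero $u^k$ is $s_k$ times an element of $V$. We keep a finite range of $k$ for which the intervals $[s_k,s_{k+1})$ cover the positive entries of $w'$. Then $\sum_ku^k\le w'$.

If $w_i'=s_kq^l$ with $0\le l<n$, then $u_i^k=(1-q^{-l})w_i'$. As $\sigma$ varies, $l$ takes each of its $n$ values once. So the average of $\max_ku^k$ over $\sigma$ is at least

$$\Big(1-\frac q{n(q-1)}\Big)w'\ge(1-\varepsilon/4)w'.$$

Lemma 1, convexity and (9) give $\kappa(V,w)\le1+\varepsilon$.

*Part 2.* Let $V\subset\mathcal S_m$ have price at most $1+\varepsilon$. We show that for every weight in a family of staircases, some test must locate many of the steps exactly. We then show that a fixed test rarely does so.

Put $h=64\varepsilon\le1/4$, $n=\lfloor1/(512\varepsilon^2)\rfloor\ge128$ and $B=\lfloor(m-1)/n\rfloor$. For $l=1,\dots,n$ choose $b_l\in\{(l-1)B+1,\dots,lB\}$, and define

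$$w_i=\exp\big(-h\,|\{l:b_l<i\}|\big).$$

By Theorem 1, (PriceLP) for this $w$ has a solution with $\rho\ge1-\varepsilon$. We regard its vector $\mu$ as a measure on the tests. Inequality (8) with $s=1/2$ gives $\sum_j\mu_j(2a_{ij}-1)_+\ge1-2\varepsilon$. Let $\psi(a):=a-(2a-1)_+=\min\{a,1-a\}$. It follows that, for every $i$,

$$\mu\{j:a_{ij}>\tfrac12\}\ge1-2\varepsilon,\qquad\sum_j\mu_j\psi(a_{ij})\le2\varepsilon. \tag{10}$$

Say that test $j$ *matches* step $l$ if both $a_{b_l,j}$ and $a_{b_l+1,j}$ are at least $1-16\varepsilon$. Suppose that $a_{b_l+1,j}>1/2$. Since $v^j$ is nonincreasing, $a_{b_l,j}\ge e^{-h}/2\ge1/4$. So either $j$ matches $l$, or $\psi$ is at least $16\varepsilon$ at one of these two entries. By (10), the tests of the second kind have mass at most $1/4$. Hence each step is matched by tests of total mass at least $3/4-2\varepsilon\ge1/2$.

Next we bound the mass of the tests that match at least one step. For such a test, the sequence $c_l=a_{b_l,j}$ exceeds $1/2$ somewhere and satisfies $c_l\le e^hc_{l-1}$. The tests with $c_1\ge1/4$ have mass at most 4, by the first constraint of (PriceLP). If $c_1<1/4$, then at least $(\log2)/h-1\ge1/(4h)$ terms of the sequence lie in $[\frac14,\frac12]$, so that $\sum_l\psi(c_l)\ge1/(16h)$. By (10), these tests have mass at most $32\varepsilon hn\le4$.

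Thus a mass of at most 8 accounts for a weighted total of at least $n/2$ matches. Some test therefore matches at least $r:=\lceil n/16\rceil$ steps.

Now choose the $b_l$ independently and uniformly. Fix $v\in V$ and a set $\Lambda$ of $r$ steps, with least element $l_0$. Note that $1-16\varepsilon\ge e^{-h/2}$. If $v$ matches every step in $\Lambda$, then each index $i=b_l$, $l\in\Lambda$, satisfies

$$i\ge b_{l_0},\qquad v_i\ge e^{h/2}v_{i+1},\qquad v_{i+1}\ge e^{-h(n+1/2)}v_{b_{l_0}}>0.$$

Given $b_{l_0}$, at most $2n+1$ indices have these properties, because $v$ is nonincreasing. The probability that $v$ matches all of $\Lambda$ is thus at most $((2n+1)/B)^{r-1}$. A union bound over $v$ and $\Lambda$ gives

$$1\le|V|\,2^n\Big(\frac{2n+1}B\Big)^{r-1}.$$

Our assumptions imply $n\le m^{1/8}/512$, and so $B/(2n+1)\ge m/(6n^2)\ge m^{3/4}$. They also imply $m\ge2^{128}$, and so $2^n\le m^{n/128}$. Since $r-1\ge n/32$ and $n\ge2^{-10}/\varepsilon^2$, we conclude that $|V|\ge m^{n/64}\ge m^{2^{-16}/\varepsilon^2}$. $\square$

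## 5 Conclusions

For nonnegative losses with independent components, a linear program describes, within a factor of 6.9, what finitely many nonnegative weights imply about any other. Under the same assumptions, a finite set chosen before the data are seen can replace any polyhedron of nonnegative weights at price at most $1+\varepsilon$. For the partial sum order, independence lowers the price of the vertices from $m$ to less than 2.46, and $m^{\Theta(1/\varepsilon^2)}$ weights are necessary and sufficient for price $1+\varepsilon$ in the range of Theorem 4.

We have not determined the best constant in Theorem 1, which lies between $6/5$ and 6.9. Nor have we determined the supremum over $m$ of the price of the vertices of $\mathcal S_m$, which lies between $e/(e-1)$ and 2.46. We also do not know whether the vertices of every cone of the form (7) have price bounded independently of $m$.

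## References

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60:150–162, 2012.

G. Aubrun and I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. *Ann. Inst. H. Poincaré Probab. Statist.*, 45:611–625, 2009.

C.-S. Chang, X. Chao, M. Pinedo, and J. G. Shanthikumar. Stochastic convexity for multidimensional processes and its applications. *IEEE Trans. Automatic Control*, 36:1347–1355, 1991.

D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM J. Optim.*, 14:548–566, 2003.

D. Dentcheva and A. Ruszczyński. Optimization with multivariate stochastic dominance constraints. *Math. Programming*, 117:111–127, 2009.

M. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Math. Programming*, 82:111–124, 1998.

O. Guéant. Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404, 2026.

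P. Hitczenko and S. Montgomery-Smith. Measuring the magnitude of sums of independent random variables. *Ann. Probab.*, 29:447–466, 2001.

D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32:130–136, 1985.

J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.*, 52:159–186, 1974.

T. Homem-de-Mello and S. Mehrotra. A cutting-surface method for uncertain linear programs with polyhedral stochastic dominance constraints. *SIAM J. Optim.*, 20:1250–1273, 2009.

C. C. Huang, D. Kira, and I. Vertinsky. Stochastic dominance rules for multi-attribute utility functions. *Review of Economic Studies*, 45:611–615, 1978.

S. Küçükyavuz and N. Noyan. Cut generation for optimization problems with multivariate risk constraints. *Math. Programming*, 159:165–199, 2016.

A. Müller and M. Scarsini. Stochastic comparison of random vectors with a common copula. *Math. Oper. Res.*, 26:723–740, 2001.

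A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, Chichester, 2002.

A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 17:969–996, 2006.

N. Noyan and G. Rudolf. Optimization with multivariate conditional value-at-risk constraints. *Operations Research*, 61:990–1013, 2013.

L. Pomatto, P. Strack, and O. Tamuz. Stochastic dominance under independent noise. *J. Political Economy*, 128:1877–1900, 2020.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking and Finance*, 26:1443–1471, 2002.

R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

## Appendix

**Proof of Lemma 2:** Let $S=\sum_iY_i$ and $R=R_\alpha(S)$, and let $t\ge0$ be a $(1-\alpha)$-quantile of $S$. Then $P(S>t)\le\alpha$ and $R=t+\mathbb E(S-t)_+/\alpha\ge t$.

If $t=0$, take $\phi_0=0$ and $\phi_i=\mathbb EY_i/\alpha$. These numbers sum to $R$, and (3) follows from part 3 of Proposition 2.

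Suppose that $t>0$. Put $Y_i'=\min\{Y_i,t\}$ and $S'=\sum_iY_i'$. For a parameter $\theta>0$ chosen below, define

$$\phi_0=\frac1\theta\log\frac1\alpha,\qquad\phi_i=\frac1\alpha\mathbb E(Y_i-t)_++\frac1\theta\log\mathbb Ee^{\theta Y_i'}.$$

To prove (3), split $\sum_kb_kZ_k$ into $\sum_kb_k(Z_k-t)_+$ and $\sum_kb_k\min\{Z_k,t\}$, and use subadditivity. Apply the first bound in part 3 of Proposition 2 to the former sum and the second bound to the latter. Independence and the inequality $\log\mathbb Ee^{b\theta Y_i'}\le b\log\mathbb Ee^{\theta Y_i'}$, valid for $b\in[0,1]$, then give (3).

Since $\sum_i(Y_i-t)_+\le(S-t)_+$, we have

$$\phi_0+\sum_{i\in I}\phi_i\le R-t+\frac1\theta\log\frac{\mathbb Ee^{\theta S'}}\alpha. \tag{11}$$

Assume first that $\alpha>1/16$, and take $\theta=3/(2t)$. By convexity of the exponential, $\log\mathbb Ee^{\theta Y_i'}\le(e^{3/2}-1)\mathbb EY_i/t$. The right side of (11) is then at most

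$$R-t+\tfrac23t\log16+\tfrac23(e^{3/2}-1)\mathbb ES\le R+0.85\,t+2.33\,R\le\tfrac{13}3R.$$

Assume now that $\alpha\le1/16$, and let $s\ge0$. The first partial sum of the $Y_i'$ that exceeds $s$ is at most $s+t$. For $S'$ to exceed $s+2t$, the later terms must therefore add up to more than $t$. Given the terms up to that point, this has probability at most $\alpha$. Thus $P(S'>s+2t)\le\alpha P(S'>s)$. Together with $P(S'>t)\le\alpha$, this gives $P(S'>(2k-1)t)\le\alpha^k$ for all $k\ge0$.

Choose $\theta$ so that $e^{2\theta t}=1/(2\alpha)$. Then

$$\mathbb Ee^{\theta S'}\le\sum_{k\ge0}\alpha^ke^{(2k+1)\theta t}=2e^{\theta t},$$

and the right side of (11) is at most

$$R+2t\,\frac{\log(2/\alpha)}{\log(1/(2\alpha))}\le R+\tfrac{10}3t\le\tfrac{13}3R.\qquad\square$$
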